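# Near-Optimal Regret for Fully Adversarial Contextual MDPs Using Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual MDPs in which the adversary keeps acting after an episode has begun. At every step it reveals a new context and secretly chooses the rewards and transitions, in response to everything the learner has done. We assume only that one of $N$ given hypotheses, each a value function together with a policy, satisfies a Bellman *inequality* at the steps that occur. Our algorithm, OT-CMDP, has regret
$$O\Big(\sqrt{T|S||A|\log(N/\delta)\log T}\Big)$$
over $T$ episodes with total reward at most one, where $S$ is the state space and $A$ the action space. The bound has no dependence on the length of the episodes. It is optimal up to logarithmic factors, even for ordinary contextual MDPs. Without resets, the regret over $T$ steps is $O(\sqrt{BT|S||A|\log(N/\delta)\log T})$, where $B$ bounds the span of the value functions. To our knowledge, these are the first $\sqrt T$ guarantees for contextual Markov games with general function approximation against an unobserved, adaptive opponent. The algorithm estimates no dynamics and does no planning. It solves a transport problem that assigns hypotheses to states, and uses the dual prices as its value function.

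## 1. Introduction

A Contextual Markov Decision Process (CMDP) describes a family of small decision problems indexed by side information (Hallak et al., 2015). In the usual medical example, the context is a patient's record and the state is the patient's current condition. The record determines how the condition responds to treatment.

Levy, Cohen, Cassel and Mansour (2023) allowed an adversary to choose the contexts, and obtained $\sqrt T$ regret with general function approximation. Their adversary is limited in three ways. It moves only between episodes. Its move is fully visible. Once it has moved, the environment is an MDP that the learner's function classes describe exactly.

The medical example violates all three restrictions. New symptoms arrive during treatment, relevant facts are missing from the record, and the patient reacts to the treatment in ways that no class predicts. What a physician may plausibly have is a list of candidate guarantees of the form "from this condition, this protocol achieves at least this outcome". We ask whether one correct guarantee on the list is enough, when nothing else is known about the environment.

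**Contributions.** We show that it is enough, and that the resulting problem has essentially the same minimax regret as an ordinary CMDP.

1. In the episodic setting, the regret is at most $64\sqrt{T|S||A|\ln(N^2/\delta)\ln(eT)}$ (Theorem 3). States may be revisited and episodes may be arbitrarily long. A lower bound matches this up to logarithmic factors (Proposition 7).
2. The same algorithm works on a single trajectory without resets (Theorem 4). For tabular average-reward stochastic games with an unobserved opponent, it gives regret $\widetilde O(|S||A|\sqrt{BT})$ (Corollary 6).
3. The hypotheses' *policies* may be revealed online, but their *values* must be available when the episode starts. If values are revealed only along the trajectory, exponentially many episodes are needed (Proposition 8).

The running time per step is polynomial in $N$, $|S|$ and $|A|$. The algorithm is therefore efficient for an explicit list of hypotheses, but it is not a reduction to regression.

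**Comparison with Levy et al. (2023).** Their algorithm estimates the MDP of the current context and maximizes value plus a log-barrier over its occupancy measures. For finite reward and dynamics classes $\mathcal F,\mathcal P$, their regret is $\widetilde O(H^{2.5}\sqrt{T|S||A|\log(|\mathcal F||\mathcal P|)})$, where $H$ is the horizon. In that setting we obtain $H^{1.5}$ in place of $H^{2.5}$ (Corollary 5), while they have the advantage of accessing the classes through oracles.

In our setting there is no MDP to estimate, and the adversary controls the occupancy measure. The barrier guarantees each *state* a share of the learner's *visits*. We instead guarantee each state a share of the *hypotheses*, which the adversary cannot prevent.

**Additional Related Literature.** Foster et al. (2021) also treat adversarial contexts with a realizable model class. For stochastic contexts, see Levy and Mansour (2023), Qian et al. (2024), Levy et al. (2026), and arXiv:2612.39355, which attains an optimal leading term. In all these works the environment within an episode is a realizable MDP.

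The closest work concerns unobserved opponents without contexts. Tian et al. (2021) showed that competing with the best response can require exponentially many episodes, and proved $T^{2/3}$ regret against the value of a tabular game. Appel and Kosoy (2025) obtained $\sqrt T$ regret for tabular robust reinforcement learning, using an estimator based on betting. Liu et al. (2026) obtained near-optimal $\sqrt T$ regret for tabular episodic Markov games. Results with general function approximation, such as Jin et al. (2022) and Huang et al. (2022), observe the opponent's actions and assume bounded eluder-type dimensions.

For average-reward games with observed opponent actions, Wei et al. (2017) proved $\sqrt T$ regret when all policies mix. They proved $T^{2/3}$ when the learner can merely force its way to every state. Jafarnia-Jahromi et al. (2021) gave a Bayesian $\sqrt T$ bound. Regret independent of the horizon was asked about by Jiang and Agarwal (2018), and is known for tabular MDPs (see Zhou et al., 2026).

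Several of our tools are borrowed:

- Weights over hypotheses follow EXP4 (Auer et al., 2002), with the optimistic bonus of Zhang (2022).
- Lemma 1 is the duality of the assignment market (Shapley and Shubik, 1971). Its prices are the tropical medians of Comăneci and Joswig (2024). Chen et al. (2024) use related balanced points to compute fixed points.
- Lemma 2 is matrix scaling (Sinkhorn, 1964).
- The stakes in Lemma 11 implement a pathwise version of the total variance argument (Azar et al., 2017).

## 2. Preliminaries: Transport and Scaling

Let $S$ and $A$ be finite sets, and let $\Delta(A)$ be the set of distributions on $A$. For weights $w$ and a set of indices $J$, write $w(J)=\sum_{j\in J}w_j$. Write $x_+=\max(x,0)$.

The first lemma finds a single function $U$ such that, at every state, a $1/|S|$ share of the hypotheses dominate all of its increments.

**Lemma 1 (Prices).** *Let $J$ be a finite set with positive weights $w_j$ and functions $V^j:S\to[0,B]$. There is $U:S\to[0,B]$ with $\min_sU(s)=0$ such that the sets*
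$$C(s)=\big\{j\in J:\ U(s)-U(s')\le V^j(s)-V^j(s')\ \text{ for all }s'\in S\big\}$$
*satisfy $w(C(s))\ge w(J)/|S|$ for every $s\in S$.*

*Proof.* Consider the transport problem
$$\max_{X\ge0}\ \sum_{j,s}X(j,s)V^j(s)\qquad\text{subject to}\qquad\sum_sX(j,s)=w_j,\quad\sum_jX(j,s)=\frac{w(J)}{|S|}.\tag{1}$$
Let $X$ be optimal and let $(\xi,U)$ be an optimal dual solution. Then $\xi_j+U(s)\ge V^j(s)$ for all $j$ and $s$, with equality when $X(j,s)>0$. Hence $X(j,s)>0$ implies $j\in C(s)$, which gives the bound on $w(C(s))$. In particular each $C(s)$ is nonempty, so $U(s)-U(s')\le B$ for all $s,s'$. Subtracting $\min_sU(s)$ leaves the sets unchanged. ∎

The second lemma replaces importance weighting. It gives weights that are bounded and that average to one for every action.

**Lemma 2 (Scaling).** *Let $\nu$ be a distribution on a finite set of indices $j$, and let $\pi^j\in\Delta(A)$. There are $p\in\Delta(A)$, numbers $\beta_j\ge0$ and numbers $u_j(a)\in[0,|A|]$ such that, for all $j$ and $a$,*
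$$p(a)u_j(a)=\beta_j\pi^j(a),\qquad\sum_j\nu_ju_j(a)=1.\tag{2}$$

*Proof.* First suppose that all $\pi^j(a)\ge\varrho>0$. The convex function
$$\Psi(\lambda)=|A|\sum_j\nu_j\ln\sum_a\pi^j(a)e^{\lambda_a}-\sum_a\lambda_a\tag{3}$$
is unchanged when a constant is added to $\lambda$. On the set $\{\max_a\lambda_a=0\}$ it is at least $|A|\ln\varrho+\|\lambda\|_1$, so it has a minimizer $\lambda$. Put
$$u_j(a)=|A|\,\frac{\pi^j(a)e^{\lambda_a}}{\sum_{a'}\pi^j(a')e^{\lambda_{a'}}},\qquad p(a)\propto e^{-\lambda_a}.$$
The first identity in (2) holds with $\beta_j=\sum_ap(a)u_j(a)\le|A|$. The second identity says $\nabla\Psi(\lambda)=0$.

In general, mix each $\pi^j$ with a vanishing amount of the uniform distribution. The triples $(p,\beta,u)$ stay in a compact set, and (2) passes to a limit point. ∎

## 3. Problem Setup: Fully Adversarial Contextual MDP

The learner is given $N\ge2$ hypotheses. For a *context* $c$, hypothesis $j$ specifies a value function $V^j(c,\cdot):S\to[0,B]$ and a gain $g^j(c)\in[0,1]$, where $B\ge1$. For a context $c$, a state $s$ and a *step context* $z$, it recommends a distribution $\pi^j(\cdot\mid c,s,z)\in\Delta(A)$. Both kinds of context range over arbitrary sets.

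**Interaction protocol.** A step at state $s$ under context $c$ proceeds as follows.

1. The adversary reveals a step context $z$.
2. The adversary secretly chooses, for each action $a$, a distribution $P_a$ on $[0,1]\times S$.
3. The learner draws an action $a$, and observes a reward and a next state $(r,s')\sim P_a$.

The adversary's choices may depend on the entire past and on the learner's algorithm. We consider two settings.

*Episodic setting.* Here $B=1$ and $g^j\equiv0$. The set $S$ contains a terminal state $\bot$, with $V^j(c,\bot)=0$. Episode $t\in[T]$ begins when the adversary reveals a context $c_t$ and a state $s_0^t$, and it ends on reaching $\bot$. Every episode is finite and has total reward $R_t\le1$. The regret against hypothesis $j$ is
$$\mathcal R_T(j)=\sum_{t=1}^T\big(V^j(c_t,s^t_0)-R_t\big).$$

*Continuing setting.* There is one trajectory of $T$ steps. Before any step, the adversary may announce a new context. Let $K$ be the number of resulting intervals with a fixed context. Step contexts may still change at every step. The regret is
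$$\mathcal R_T(j)=\sum_{t=1}^T\big(g^j(c_t)-r_t\big).$$

### 3.1 Assumptions

Hypothesis $j$ is *valid at a step* if
$$g^j(c)+V^j(c,s)\ \le\ \sum_a\pi^j(a\mid c,s,z)\ \mathbb E_{(r,s')\sim P_a}\big[r+V^j(c,s')\big].\tag{4}$$
It is *valid* if (4) holds at every step that occurs. Our bounds hold against all valid hypotheses simultaneously. We assume nothing about the other hypotheses, and nothing else about the environment.

The following examples have a valid hypothesis. For finite-horizon problems, the step number is included in the state.

- **CMDPs.** Take the optimal value function and policy. A class containing $Q^\star$ suffices.
- **Contextual zero-sum Markov games.** Take the value of the game and a maximin policy. The distribution $P_a$ averages over the opponent's action, which need not be observed and may range over any set.
- **Contexts that change during the episode.** If a model specifies $P_a$ as a function of $(c,s,z)$, take $V(c,s)=\inf_z\max_a\mathbb E[r+V(c,s')]$ and the greedy policy.
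- **Robust CMDPs.** If $(P_a)_{a\in A}$ is only known to lie in a set depending on $(c,s)$, take the robust value and policy.

Validity is needed only on the realized trajectory. If the opponent is weak and some hypothesis correctly claims more than the value of the game, the learner competes with that larger claim.

## 4. Algorithm and Main Result

OT-CMDP (Algorithm 1) keeps a distribution $w$ over the hypotheses and works in phases. In each phase it selects a pool of optimistic hypotheses and computes prices $U$ for the pool.

At state $s$, the learner consults only the hypotheses in $C(s)$. Each of them, if valid, implies that $U$ itself satisfies the Bellman inequality at $s$. The learner therefore bets against them, with a payoff proportional to the temporal difference of $U$. These differences telescope along *every* trajectory. Consequently, either the learner collects the promised reward or the pool loses weight, wherever the adversary steers the state.

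Given claims $G_j\in[0,1]$, define their upper quantile
$$q(\alpha)=\max\big\{v:\ w(\{j:G_j\ge v\})\ge\alpha\big\},\qquad\alpha\in(0,1].$$

> **Algorithm 1: OT-CMDP**
>
> **Input:** $\kappa\in(0,1/2]$. Set $\eta=\kappa/(128B|S||A|)$ and $w_j=1/N$.
>
> **For each phase**, with context $c$ and first state $s_0$:
>
> 1. Set $G_j=V^j(c,s_0)$ in the episodic setting, and $G_j=g^j(c)$ in the continuing setting.
> 2. Choose $\alpha\in[\kappa,1]$ maximizing $q(\alpha)-2\kappa/\alpha$. Set $J=\{j:G_j\ge q(\alpha)\}$ and $\theta=\kappa/(B\alpha)$. Set $\hat g=0$ (episodic) or $\hat g=q(\alpha)$ (continuing).
> 3. Apply Lemma 1 to $J$, $w$ and the functions $V^j(c,\cdot)$, obtaining $U$ and the sets $C(s)$. Set $y_j=1$ for all $j$.
> 4. For $h=0,1,\dots$:
>    - Let $W_h=\sum_{j\in C(s_h)}w_jy_j$, and let $\nu_j=w_jy_j/W_h$ for $j\in C(s_h)$.
>    - Apply Lemma 2 to $\nu$ and the current recommendations, obtaining $p$ and $u$. Play $a_h\sim p$ and observe $r_h,s_{h+1}$.
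>    - Set $\Delta_h=U(s_h)+\hat g-r_h-U(s_{h+1})$ and $b_h=2\eta\,(1+\theta U(s_h))$.
>    - For $j\in C(s_h)$, set $x_j=b_h\Delta_hu_j(a_h)/W_h$ and $y_j\leftarrow y_j/(1+x_j)$.
>    - **Halt** if $\sum_{j\in C(s)}w_jy_j<\frac12w(C(s))$ for some $s\in S$.
> 5. Set $\phi_j=2y_j/(1+y_j)$ and $w_j\leftarrow w_j\phi_je^{\eta\ell G_j}/Z$, where $Z$ normalizes.
>
> *Episodic setting.* A phase is an episode, and $\ell=1$. After a halt, play arbitrarily until the episode ends.
>
> *Continuing setting.* A phase ends at a halt, at a change of context, at time $T$, or after $\lfloor1/(2\eta)\rfloor$ steps. Here $\ell$ is its number of steps.

The maximum in line 2 is attained at one of at most $N$ points, because $q$ is a left-continuous step function.

For $\delta\in(0,1)$, define
$$\Gamma=B|S||A|\ln(N^2/\delta),\qquad L=\ln(eT),\qquad\kappa=4\sqrt{\Gamma/(TL)}.$$
If $\kappa>1/2$, the next two bounds exceed $T$ and hold for any algorithm.

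**Theorem 3 (Episodic regret).** *With probability at least $1-\delta$, every valid hypothesis $j$ satisfies*
$$\mathcal R_T(j)\le64\sqrt{T|S||A|\ln(N^2/\delta)\ln(eT)}.$$

**Theorem 4 (Regret without resets).** *In the continuing setting, with probability at least $1-\delta$, every valid hypothesis $j$ satisfies*
$$\mathcal R_T(j)\le65\sqrt{BT|S||A|\ln(N^2/\delta)\ln(eT)}+\tfrac32BK.$$

The factor $\sqrt{BT|S||A|}$ is the one in the lower bound of Jaksch et al. (2010) for MDPs of diameter $B$.

**Corollary 5 (Contextual games).** *Consider contextual zero-sum Markov games with horizon $H$, states $S$, rewards in $[0,1]$ per step, adversarial contexts, and an unobserved adaptive opponent. Suppose the true model lies in a finite class $\mathcal M$. With probability at least $1-\delta$, the regret against the values of the games is*
$$O\Big(H^{1.5}\sqrt{T|S||A|\log(2|\mathcal M|/\delta)\log(eT)}\Big),$$
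*where $A$ is the learner's action set. This includes the setting of Levy et al. (2023), with $|\mathcal M|=|\mathcal F||\mathcal P|$.*

*Proof.* Use the $H|S|+1$ states $(h,s)$ and $\bot$, and divide the rewards by $H$. Associate with each model its value function and a maximin policy. The hypothesis of the true model is valid, so Theorem 3 applies. ∎

**Corollary 6 (Average-reward games).** *Consider an unknown finite stochastic game with an unobserved adaptive opponent. Suppose that some $g\in[0,1]$, $V:S\to[0,B]$ and $\pi:S\to\Delta(A)$ satisfy (4) against every opponent action. For example, they may solve Shapley's average-reward equation. There is an algorithm, given only $S,A,B,T,\delta$, such that with probability at least $1-\delta$,*
$$Tg-\sum_{t=1}^Tr_t=\widetilde O\big(|S||A|\sqrt{BT}\big).$$

This corollary is statistical, since its class of hypotheses is exponentially large.

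The next two propositions show that the episodic rate is nearly optimal and that the timing in the protocol is essential.

**Proposition 7 (Lower bound).** *Let $k=(|S|-1)(|A|-1)\ge2$, let $n=\lfloor\ln N/\ln k\rfloor\ge1$, and let $T\ge nk$. There is a class of at most $N$ hypotheses with the following property. Every algorithm has expected regret at least $\sqrt{knT}/46$ against a valid hypothesis, on some ordinary CMDP.*

**Proposition 8 (Values must be known in advance).** *Suppose that the values of a state may depend on the history, and are revealed only on arrival there. With $|S|=H+1$ and $N=|A|^H$, every algorithm has expected regret at least $T/2$ on some instance with a valid hypothesis, whenever $T\le|A|^H/2$.*

Corollary 6 and the two propositions are proved in Appendix A.

## 5. Analysis

The analysis has one probabilistic step, which shows that a valid hypothesis keeps its weight (Section 5.1). A deterministic argument then bounds each normalizer $Z$ by the reward collected (Section 5.2). Comparing the two gives the regret bounds (Section 5.3).

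Within a phase, put $m=\alpha/|S|$. The definitions and Lemma 1 give
$$w(C(s))\ge m\ge128\eta B|A|,\qquad\theta=\frac{128\eta|A|}{m},\qquad\theta B=\frac\kappa\alpha\le1.\tag{5}$$
Thus $b_h\le4\eta$ and $|\Delta_h|\le B+1\le2B$. Until the phase halts, $W_h\ge m/2$, and so
$$|x_j|\le\frac{4\eta\cdot2B\cdot|A|}{m/2}\le\frac18.\tag{6}$$
In particular, all weights remain positive.

### 5.1 Concentration Bound

**Lemma 9 (Valid hypotheses keep their weight).** *With probability at least $1-\delta$, every valid $j$ satisfies $\prod_{\text{phases}}\phi_j\ge\delta/N$.*

*Proof.* Fix $j$ and a step of line 4. Condition on the past and on the adversary's choices at this step. Suppose that $j\in C(s_h)$ and that $j$ is valid at this step.

We have $\hat g\le g^j(c)$. In the episodic setting both are zero, and in the continuing setting this holds because $j\in J$. By the definition of $C(s_h)$, every outcome satisfies
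$$\Delta_h\le V^j(c,s_h)+g^j(c)-r_h-V^j(c,s_{h+1}).$$
Hence (4) gives $\sum_a\pi^j(a)\,\mathbb E[\Delta_h\mid a]\le0$. The numbers $b_h$ and $W_h$ are fixed before the action is drawn, so (2) gives
$$\mathbb E[x_j]=\frac{b_h}{W_h}\sum_ap(a)u_j(a)\,\mathbb E[\Delta_h\mid a]=\frac{b_h\beta_j}{W_h}\sum_a\pi^j(a)\,\mathbb E[\Delta_h\mid a]\le0.$$
The step multiplies $1/y_j$ by $1+x_j$, so $1/y_j$ does not increase in conditional expectation. If $j\notin C(s_h)$, it is unchanged.

Since $1/\phi_j=\frac12+\frac1{2y_j}$, consider the process
$$M_j=\Big(\frac12+\frac1{2y_j}\Big)\prod_{\text{earlier phases}}\frac1{\phi_j},$$
stopped just before the first step at which $j$ is invalid. It does not jump when a new phase begins, so it is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $N/\delta$ with probability at most $\delta/N$. A union bound over $j$ completes the proof. ∎

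### 5.2 Potential Bounds

Fix a phase, and let $\Lambda=q(\alpha)-2\kappa/\alpha$ be the maximum in line 2. We first show that the claims exceed $\Lambda$ by little on average.

**Lemma 10 (The cost of optimism).** *We have $\Lambda\ge-2\kappa$ and $\sum_jw_j(G_j-\Lambda)_+\le2\kappa\ln(e/\kappa)$.*

*Proof.* Comparing with $\alpha=1$ gives $\Lambda\ge-2\kappa$. If $\alpha'$ is uniform on $(0,1]$, then $q(\alpha')$ has the law of $G_j$ under $w$. By maximality, $q(\alpha')-\Lambda\le2\kappa/\alpha'$ for all $\alpha'\ge\kappa$. Therefore
$$\sum_jw_j(G_j-\Lambda)_+=\int_0^1(q(\alpha')-\Lambda)_+\,d\alpha'\le\kappa(1+2\kappa)+2\kappa\ln(1/\kappa)\le2\kappa\ln(e/\kappa).\qquad∎$$

The next lemma is the main step. Its error term does not count steps, which is why the horizon disappears from Theorem 3.

**Lemma 11 (The effect of betting).** *Let $\rho_h=\hat g-r_h$, and let sums over $h$ range over the steps of line 4. On every trajectory,*
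$$\sum_jw_j\phi_j\le1-\eta\sum_h\Delta_h+\frac{\eta\kappa}{2\alpha}\Big(B+3\sum_h|\rho_h|\Big)-10\eta B\cdot\mathbb I[\text{halt}].$$

*Proof.* Let $Y_h$ be the value of $\sum_jw_jy_j$ before step $h$, so that $Y_0=1$. By (6), $1/(1+x_j)\le1-x_j+2x_j^2$. Lemma 2 gives $\sum_j\nu_ju_j(a_h)=1$ and $\sum_j\nu_ju_j(a_h)^2\le|A|$. Together with (5), these yield
$$Y_{h+1}-Y_h\le-b_h\Delta_h+\frac{2|A|b_h^2\Delta_h^2}{W_h}\le-b_h\Delta_h+\frac{\eta\theta}2\Delta_h^2.\tag{7}$$

Write $U_h=U(s_h)$ and $d_h=U_h-U_{h+1}$, so that $\Delta_h=d_h+\rho_h$. Since $|\rho_h|\le1$, we have $\Delta_h^2\le2d_h^2+2|\rho_h|$. The identity $2U_hd_h=U_h^2-U_{h+1}^2+d_h^2$ gives
$$b_h\Delta_h=2\eta\Delta_h+\eta\theta\big(U_h^2-U_{h+1}^2+d_h^2+2U_h\rho_h\big).$$
On substituting into (7), the terms in $d_h^2$ cancel:
$$Y_{h+1}-Y_h\le-2\eta\Delta_h+\eta\theta\big(U_{h+1}^2-U_h^2\big)+3\eta\theta B|\rho_h|.$$
Sum over $h$ and use $\theta B=\kappa/\alpha$. The final values of the $y_j$ then satisfy
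$$\sum_jw_j(y_j-1)\le-2\eta\sum_h\Delta_h+\frac{\eta\kappa}\alpha\Big(B+3\sum_h|\rho_h|\Big).\tag{8}$$

Next, write
$$\phi_j=1+\frac{y_j-1}2-\psi(y_j),\qquad\psi(y)=\frac{(y-1)^2}{2(1+y)}.\tag{9}$$
The function $\psi$ is nonnegative and convex on $[0,\infty)$. It decreases on $[0,1]$, and $\psi(1/2)=1/12$.

If the phase halts, the $w$-average of $y_j$ over some $C(s)$ is below $1/2$. Jensen's inequality and (5) then give
$$\sum_jw_j\psi(y_j)\ge\frac{w(C(s))}{12}\ge10\eta B.$$
Averaging (9) under $w$ and applying (8) proves the lemma. ∎

**Lemma 12 (The normalizer).** *Let $R$ be the total reward collected in the phase. In the episodic setting,*
$$\ln Z\le\eta R+8\eta\kappa\ln(e/\kappa).$$
*In the continuing setting,*
$$\ln Z\le\eta R+8\eta\ell\kappa\ln(e/\kappa)+\tfrac32\eta B\cdot\mathbb I[\text{no halt}].$$

*Proof.* In both settings, $\eta\ell(G_j-\Lambda)\le2\eta\ell\le1$. We use $e^x\le1+2x_+$ for $x\le1$, the bound $\phi_j\le2$, and Lemma 10:
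$$Ze^{-\eta\ell\Lambda}\le\sum_jw_j\phi_j+4\eta\ell\sum_jw_j(G_j-\Lambda)_+\le\sum_jw_j\phi_j+8\eta\ell\kappa\ln(e/\kappa).$$
Since $\ln x\le x-1$,
$$\ln Z\le\eta\ell\Lambda+\Big(\sum_jw_j\phi_j-1\Big)+8\eta\ell\kappa\ln(e/\kappa).\tag{10}$$

*Episodic setting.* Pick any $j\in C(\bot)$. For every $s$, the definition of $C(\bot)$ gives $U(s)\ge U(\bot)+V^j(c,s)$. Thus $\bot$ minimizes $U$, so $U(\bot)=0$. Since $j\in J$, we also get $U(s_0)\ge G_j\ge q(\alpha)$.

Without a halt, line 4 ends at $\bot$. With a halt, it ends at a state of price at most one. Telescoping gives
$$\sum_h\Delta_h\ge q(\alpha)-R-\mathbb I[\text{halt}].$$
Moreover, $B=1$ and $\sum_h|\rho_h|\le R\le1$. Lemma 11 therefore gives
$$\sum_jw_j\phi_j-1\le-\eta\big(q(\alpha)-R\big)+\frac{2\eta\kappa}\alpha=\eta(R-\Lambda).$$
Substituting in (10) proves the first bound.

*Continuing setting.* Telescoping gives $\sum_h\Delta_h\ge\ell q(\alpha)-R-B$, and we have $\sum_h|\rho_h|\le\ell$. Since $\kappa\le\alpha$, Lemma 11 gives
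$$\sum_jw_j\phi_j-1\le\eta(R-\ell\Lambda)+\tfrac32\eta B-10\eta B\cdot\mathbb I[\text{halt}].$$
Substituting in (10) proves the second bound. ∎

### 5.3 Regret Bound

*Proof of Theorems 3 and 4.* Assume $\kappa\le1/2$. Since $\Gamma\ge1$ and $L\le T$, we have $\kappa\ge1/T$, and hence $\ln(e/\kappa)\le L$.

Work on the event of Lemma 9, and let $j$ be valid. Its final weight is
$$\frac1N\prod_{\text{phases}}\frac{\phi_je^{\eta\ell G_j}}Z\le1.$$
Taking logarithms gives
$$\sum_{\text{phases}}\ell G_j\le\frac{\ln(N^2/\delta)}\eta+\frac1\eta\sum_{\text{phases}}\ln Z=\frac{128\Gamma}\kappa+\frac1\eta\sum_{\text{phases}}\ln Z.$$
In both settings, the left side is the benchmark in $\mathcal R_T(j)$.

In the episodic setting, Lemma 12 gives
$$\mathcal R_T(j)\le\frac{128\Gamma}\kappa+8\kappa TL=64\sqrt{\Gamma TL}.$$

In the continuing setting, there is an additional cost of $\frac32B$ for each phase that does not halt. Such a phase either ends one of the $K$ intervals or has length $\lfloor1/(2\eta)\rfloor\ge1/(4\eta)$. There are therefore at most $K+4\eta T$ of them. Their total cost is at most
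$$\tfrac32BK+6\eta BT\le\tfrac32BK+\frac{\kappa T}{20}\le\tfrac32BK+\sqrt{\Gamma TL}.\qquad∎$$

## 6. Approximated Solution

Problem (1) is a minimum-cost flow problem, which can be solved exactly with $\mathrm{poly}(N,|S|)$ arithmetic operations. The scaling problem in Lemma 2 can in general only be approximated. This changes the bounds by a constant factor.

**Proposition 13.** *OT-CMDP can be implemented so that its $n$-th step takes $\mathrm{poly}(N,|S|,|A|,\log n)$ real arithmetic operations, including exponentials and logarithms. Theorems 3 and 4 then hold with $|A|$ replaced by $2|A|$ and $\delta$ by $\delta/2$, in both the parameters and the bounds.*

*Proof.* At the $n$-th step, put $\epsilon=1/(4|A|n^2)$ and $\tilde\pi^j=(1-\epsilon)\pi^j+\epsilon/|A|$. Let $\Psi$ be the function (3) for the distributions $\tilde\pi^j$. It is convex and $|A|$-smooth. Since $\Psi(0)=0$, the proof of Lemma 2 shows that it has a minimizer with $\|\lambda\|_1\le|A|\ln(|A|/\epsilon)$.

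The ellipsoid method finds an $\epsilon^2/(2|A|)$-optimal point within the stated time. By smoothness, the gradient there has norm at most $\epsilon$.

Define $p$, $\beta$ and $\tilde u$ from this point as in Lemma 2, so that $p(a)\tilde u_j(a)=\beta_j\tilde\pi^j(a)$. The sums $\sigma(a)=\sum_j\nu_j\tilde u_j(a)$ are within $\epsilon$ of one. Use the weights $u_j(a)=\tilde u_j(a)/\sigma(a)$. Then
$$u_j(a)\le2|A|,\qquad\sum_j\nu_ju_j(a)=1,\qquad\sum_a\big|p(a)u_j(a)-\beta_j\pi^j(a)\big|\le4|A|\epsilon=n^{-2}.$$
The first two properties are all that (6) and Section 5.2 require.

In Lemma 9, the third property gives $\mathbb E[x_j]\le n^{-2}/8$ in place of $\mathbb E[x_j]\le0$. Dividing $M_j$ by the running product of the factors $1+n^{-2}/8$ restores the supermartingale property. That product is always below two, so halving $\delta$ compensates for it. ∎

## 7. Discussion

An adversary that acts at every step, partly in secret and with no Markov structure, raises the minimax regret of a CMDP by at most logarithmic factors. What the learner needs is a finite list of states on which all hypotheses have stated their values in advance. Transport prices turn these conflicting claims into one value function that can be tested at every state.

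Two questions remain open. The episodic upper and lower bounds differ by a factor of order $\sqrt{\log T\cdot\log(|S||A|)}$. More importantly, we enumerate the hypotheses, whereas Levy et al. (2023) access them through regression oracles. We do not know which oracle, if any, suffices against a hidden adaptive adversary.

## References

- Agarwal, A., Dudík, M., Kale, S., Langford, J., and Schapire, R. Contextual bandit learning with predictable rewards. AISTATS, 2012.
- Appel, A. and Kosoy, V. Regret bounds for robust online decision making. COLT, 2025.
- Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
- Azar, M. G., Osband, I., and Munos, R. Minimax regret bounds for reinforcement learning. ICML, 2017.
- Chen, X., Li, Y., and Yannakakis, M. Computing a fixed point of contraction maps in polynomial queries. STOC, 2024.
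- Comăneci, A. and Joswig, M. Tropical medians by transportation. Math. Program., 2024.
- Foster, D. J., Kakade, S. M., Qian, J., and Rakhlin, A. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Hallak, A., Di Castro, D., and Mannor, S. Contextual Markov decision processes. arXiv:1502.02259, 2015.
- Huang, B., Lee, J. D., Wang, Z., and Yang, Z. Towards general function approximation in zero-sum Markov games. ICLR, 2022.
- Jafarnia-Jahromi, M., Jain, R., and Nayyar, A. Learning zero-sum stochastic games with posterior sampling. Preprint, 2021.
- Jaksch, T., Ortner, R., and Auer, P. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
- Jiang, N. and Agarwal, A. Open problem: The dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- Jin, C., Liu, Q., and Yu, T. The power of exploiter: Provable multi-agent RL in large state spaces. ICML, 2022.
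- Krishnamurthy, A., Agarwal, A., and Langford, J. PAC reinforcement learning with rich observations. NeurIPS, 2016.
- Levy, O., Cohen, A., Cassel, A., and Mansour, Y. Efficient rate optimal regret for adversarial contextual MDPs using online function approximation. ICML, 2023.
- Levy, O. and Mansour, Y. Optimism in face of a context: Regret guarantees for stochastic contextual MDP. AAAI, 2023.
- Levy, O., Rosenberg, A., Cohen, A., and Mansour, Y. Near-optimal regret for policy optimization in contextual MDPs with general offline function approximation. arXiv:2602.13706, 2026.
- Liu, J., Luo, H., Ratliff, L. J., and Zhang, Z. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Qian, J., Hu, H., and Simchi-Levi, D. Offline oracle-efficient learning for contextual MDPs via layerwise exploration-exploitation tradeoff. NeurIPS, 2024.
- Shapley, L. S. and Shubik, M. The assignment game I: The core. Int. J. Game Theory, 1971.
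- Sinkhorn, R. A relationship between arbitrary positive matrices and doubly stochastic matrices. Ann. Math. Statist., 1964.
- Tian, Y., Wang, Y., Yu, T., and Sra, S. Online learning in unknown Markov games. ICML, 2021.
- *Towards minimax optimal regret bounds for stochastic contextual MDPs.* arXiv:2612.39355, 2026.
- Wei, C.-Y., Hong, Y.-T., and Lu, C.-J. Online reinforcement learning in stochastic games. NeurIPS, 2017.
- Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. SIAM J. Math. Data Sci., 2022.
- Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.

## A. Proofs

### A.1 Proof of Corollary 6

If $g<2/T$, the regret is at most two, so assume $g\ge2/T$. Put $M=\lceil(B+1)|A|T\rceil$. Let the hypotheses be all triples $(\tilde g,\tilde V,\tilde\pi)$ of the following form:

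- the gain $\tilde g\in[0,1]$ and the values of $\tilde V:S\to[0,B]$ are multiples of $1/T$;
- the probabilities of $\tilde\pi:S\to\Delta(A)$ are multiples of $1/M$.

Then $\ln N=O(|S||A|\ln(2B|A|T))$.

Round $V$ down to the grid. This costs at most $1/T$ in (4). Round each $\pi(\cdot\mid s)$ to within $|A|/M$ in $\ell_1$. Since $r+\tilde V(s')\in[0,B+1]$, this costs at most a further $1/T$.

Let $\tilde g$ be the largest grid point that is at most $g-2/T$. The resulting hypothesis is valid, and $\tilde g\ge g-3/T$. Theorem 4 with $K=1$ completes the proof. The additive term $\frac32B$ is absorbed when $B\le T$, and otherwise the claim is trivial. ∎

### A.2 Proof of Proposition 7

This is the bandit lower bound of Auer et al. (2002), repeated over independent contexts as in Agarwal et al. (2012) and Levy and Mansour (2023).

Arrange the nonterminal states in a chain, starting from the first. One action moves to the next state with reward zero, and from the last state it moves to $\bot$. Each other action ends the episode with a Bernoulli reward. These state-action pairs form $k$ arms.

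Put $T_0=\lfloor T/n\rfloor\ge k$ and $\epsilon=\frac18\sqrt{k/T_0}$. Present $n$ contexts in turn, each for $T_0$ episodes. In each context, an independent and uniformly chosen arm has mean $\frac12+\epsilon$, and the other arms have mean $\frac12$.

There is one hypothesis for each of the $k^n\le N$ choices of good arms. It recommends walking to its arm and pulling it. It claims value $\frac12+\epsilon$ up to and including that arm's state, and zero beyond it. The true hypothesis is valid.

Fix a context and condition on the earlier ones. Let $n_i$ be the expected number of pulls of arm $i$ when all means are $\frac12$, so that $\sum_in_i\le T_0$. We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\epsilon))\le4\epsilon^2$. By the chain rule and Pinsker's inequality, arm $i$ is pulled at most $n_i+T_0\sqrt{2\epsilon^2n_i}$ times in expectation when it is the good arm.

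Averaging over $i$, the expected number of pulls of the good arm is at most
$$\frac{T_0}k+T_0\,\epsilon\sqrt{\frac{2T_0}k}\le\frac34T_0.$$
Each context therefore contributes expected regret at least $\epsilon T_0/4=\sqrt{kT_0}/32$. Any remaining episodes reuse the last context and have nonnegative expected regret. Since $T_0\ge T/(2n)$, the total is at least $\sqrt{knT}/46$. ∎

### A.3 Proof of Proposition 8

We embed the tree construction of Krishnamurthy et al. (2016). The states form a chain of $H$ states followed by $\bot$, and every action advances along the chain.

The hypotheses are the action sequences $j\in A^H$, and each recommends its own next action. On arrival at a nonterminal state, hypothesis $j$ claims value one if it agrees with all actions taken so far in the episode, and zero otherwise. The last step pays one exactly when the action sequence equals a hidden, uniformly chosen $j^\star$. All other rewards are zero.

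Hypothesis $j^\star$ is valid and claims one at the start of each episode. Until the first reward, the learner's observations do not depend on $j^\star$. Hence the probability of a reward by episode $t$ is at most $t/|A|^H\le1/2$. The expected regret is therefore at least $T/2$. ∎
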